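# Pivotal Probabilities Determine the Sampling Error of Right-Hand-Side Chance Constraints up to a Logarithmic Factor, with Application to Power Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theory bounds the error of a chance-constrained program with $s$ random right-hand sides by a Kolmogorov distance. We determine this distance for the empirical measure of $n$ independent observations from an arbitrary distribution. Let $\pi_i(z)$ be the probability that the $i$th of the inequalities $\xi\le z$ is the only one violated. Up to a factor of order $\log^{3/2}(2s)$ and an additive term $n^{-1/2}$, the expected distance equals $\sup_z\sum_i\min\{\pi_i(z),\sqrt{\pi_i(z)/n}\}$. Within these margins, no estimator does better on a neighborhood of the distribution. For random walks with i.i.d. steps of any law, we deduce the bound $n^{-1/3}$, up to logarithms of $s$ and $n$. We also treat convex power dispatch with Gaussian demand of roughness $H\in(0,1)$, assuming a Slater point, a binding chance constraint, and reserve capacity. With at least $n^{1/(1+H)}$ periods, the sampled model underestimates the optimal costs by $n^{-H/(1+H)}$, up to logarithms of $n$.

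**Key Words.** Chance-constrained programming, empirical measures, Kolmogorov distance, instance-optimal bounds, power dispatch.

## 1. Introduction

A decision that must cover a random vector $\xi\in\mathbb R^s$ with reliability $p_0\in(0,1)$ is commonly computed from the program

$$\min\{f(x):x\in X_0,\ F_\mu(Ax)\ge p_0\},\tag{1}$$

where $A$ is a matrix and $F_\mu$ is the distribution function of the law $\mu$ of $\xi$. Römisch and Schultz (Ref. 1) gave conditions under which the optimal value $\varphi$ satisfies

$$|\varphi(\nu)-\varphi(\mu)|\le L\,d_K(\mu,\nu)\quad\text{whenever}\quad d_K(\mu,\nu):=\sup_z|F_\mu(z)-F_\nu(z)|<\delta_0.\tag{2}$$

Under growth conditions, the solutions are Hölder continuous in the same distance (Refs. 1 and 2). If $\mu$ is replaced by the empirical measure $\mu_n$ of $n$ independent observations, these estimates depend on the size of $d_K(\mu,\mu_n)$.

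Vapnik–Chervonenkis theory gives $\mathbb E\,d_K(\mu,\mu_n)\le C\sqrt{s/n}$ (cf. Ref. 3). For $s\le n$, the uniform distribution on the cube attains this order (Ref. 4). The sample sizes in Ref. 5 are also governed by the dimension. In a dispatch model, however, $s$ is the number of time periods, and demands in neighboring periods nearly coincide. The worst case says little about such a distribution.

We determine the sampling error for each individual $\mu$, up to a factor of order $\log^{3/2}(2s)$ and an additive term $n^{-1/2}$. There is one evident source of error. If an inequality is the only one violated with probability $\pi$, the sample misjudges that event by about $\min\{\pi,\sqrt{\pi/n}\}$. By keeping or deleting inequalities, one can add up these errors. Theorem 2.1 shows that, within the stated margins, there is no other source. It needs no density, convexity, moment, or independence assumption on $\mu$. A one-sided version holds without the additive term at every reliability level $p\ge1/2$.

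Distribution-dependent results of this type are known in other settings. An analogous sum describes the total variation error on a countable set (Ref. 6). Refs. 7–9 treat events that involve a single coordinate, and Ref. 10 treats families of one-dimensional marginals. Ref. 11 gives two-sided bounds for classes of sets whose entropy is already known. For stochastic processes, Ref. 12 obtains consistency and rates over restricted families of thresholds. To our knowledge, no characterization was known for joint distribution functions of arbitrary laws.

Our lower bound extends the switching argument of Ref. 4. The upper bound uses a fingerprint-and-container construction in the spirit of Ref. 13, with containers resembling the wet parts of Ref. 14. Section 2 gives these proofs, a minimax bound, and an application to random walks. Its lower bounds concern the error uniformly over thresholds, and a particular program may have a smaller error. Section 3 shows that, for finely discretized dispatch with rough Gaussian demand, the optimal costs do suffer the full error, up to logarithms.

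We write $F=F_\mu$ and $F_n=F_{\mu_n}$. Threshold vectors $z$ may have entries $+\infty$, which delete the corresponding inequalities; this does not change $d_K$. The *pivotal sets* and *pivotal probabilities* of $z$ are

$$P_i(z):=\{\xi:\xi_i>z_i,\ \xi_j\le z_j\text{ for all }j\ne i\},\qquad\pi_i(z):=\mu(P_i(z)).$$

The pivotal sets are disjoint. Deleting inequalities can only enlarge the pivotal sets of those that remain. For $p\in[0,1)$ and $u>0$, put $\omega_n(u):=\min\{u,\sqrt{u/n}\}$, $\omega_n(0):=0$, and

$$\begin{aligned}
\Pi_n(p)&:=\sup\Big\{\sum_i\omega_n(\pi_i(z)):F(z)\ge p\Big\},\\
K_p(u)&:=\max\big\{\#\{i:\pi_i(z)\ge u\}:F(z)\ge p\big\},\\
O_n(p)&:=\sup\{F_n(z)-F(z):F(z)\ge p\}.
\end{aligned}$$

Thus $O_n(p)$ is the largest overestimate of reliability among thresholds of reliability at least $p$. By right continuity, the random suprema may be taken over countable sets. The letters $c,C$ denote positive constants that may change from line to line. In Section 2 they are absolute.

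## 2. Sampling Error Analysis

**Theorem 2.1.** Let $\mu$ be any Borel probability measure on $\mathbb R^s$, and let $n\ge1$. For every $p\in[1/2,1)$,

$$\tfrac1{16}\Pi_n(p)\le\mathbb E\,O_n(p)\le C\log^{3/2}(2s)\,\Pi_n(p).\tag{3}$$

Moreover,

$$\tfrac18\Pi_n(0)-n^{-1/2}\le\mathbb E\,d_K(\mu,\mu_n)\le C\log^{3/2}(2s)\,\Pi_n(0).\tag{4}$$

By the Cauchy–Schwarz inequality, $\Pi_n(p)\le\sqrt{(1-p)s/n}$. Hence $n\Pi_n(0)^2\le s$ acts as the effective number of inequalities.

We prepare the proof with a lemma and a proposition. A *row* is a set $V=\{\xi:\xi_i>t\}$ with $t\in\mathbb R$. For a finite set $J$ of rows, $U_J$ denotes their union. Fix $p\in[0,1)$ and write

$$K:=K_p,\qquad b(w):=\int_0^wK(u)\,du.$$

The function $K$ is nonincreasing, and $K(u)\le\min\{s,1/u\}$. Monotonicity gives $wK(w)\le b(w)$ and $b(2w)\le2b(w)$.

**Lemma 2.1.** Let $\mu(U_J)\le1-p$, let $\rho\le\mu$ be a measure, and let $w>0$.

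(a) There is $S\subseteq J$ with $|S|\le K(w)$, $\rho(U_J\setminus U_S)\le b(w)$, and $\rho(V\setminus U_S)\le w$ for all $V\in J$.

(b) If $\rho(V)\le w$ for all $V\in J$, then $\rho(U_J)\le b(w)$.

**Proof.** Consider

$$\Phi(u):=\max_{S\subseteq J}\{\rho(U_S)-u|S|\}.$$

Let $S$ be a maximizer at $u>0$. Deleting any row of $S$ lowers $\rho(U_S)$, and hence $\mu(U_S)$, by at least $u$. Rows for the same coordinate are nested, so the rows of $S$ belong to distinct coordinates. They define a vector $z$ with $F(z)\ge p$ and with $|S|$ pivotal probabilities of at least $u$. Thus $|S|\le K(u)$.

The function $\Phi$ is continuous and piecewise linear, and its slope is minus the size of a maximizer. Therefore

$$\Phi(w)\ge\Phi(0)-b(w)=\rho(U_J)-b(w).$$

For (a), take a maximizer $S$ at $w$. Then $\rho(U_S)\ge\Phi(w)$, and adding a row gains at most $w$. Under the hypothesis of (b), we have $\Phi(w)=0$. □

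**Proposition 2.1.** Let $\lambda:(0,\infty)\to[1,\infty)$ be continuous and nonincreasing. Suppose that, whenever $K_p(u)\ge1$, there is a family $\mathcal N_u\ni\emptyset$ of at most $e^{\lambda(u)}$ Borel sets with the following property: each row $V$ with $\mu(V)\le1-p$ contains some $V^-\in\mathcal N_u$ with $\mu(V\setminus V^-)\le u/K_p(u)$. Then

$$\mathbb E\,O_n(p)\le C\int_0^1K_p(u)\min\Big\{1,\sqrt{\frac{\lambda(u)}{nu}}\Big\}\,du.\tag{5}$$

For $p=0$, the same bound holds for $\mathbb E\,d_K(\mu,\mu_n)$.

**Proof.** Put $\sigma:=\mu_n-\mu$. We use Bernstein's maximal inequality (Ref. 15, Lemma 19.33). For at most $e^h$ functions $g$, where $h\ge1$, $|g|\le1$, and $\int g^2d\mu\le v$, it states that

$$\mathbb E\max_g\Big|\int g\,d\sigma\Big|\le C\big(\sqrt{vh/n}+h/n\big).\tag{6}$$

Let $w_0$ solve $nw_0=\lambda(w_0)$. Put $w_l:=2^lw_0$ and $r_l:=\sqrt{\lambda(w_l)/(nw_l)}$. Then $r_0=1$ and $r_{l+1}\le r_l/\sqrt2$. Consequently,

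$$R:=\sum_{l\ge0}r_lb(w_l)=\int_0^1K(u)\sum_{l:\,w_l\ge u}r_l\,du$$

is at most the right-hand side of (5), for a suitable $C$.

*Step 1: Inner approximations.* Let $F(z)\ge p$, and let $J$ be the set of rows defined by $z$. Then $F_n(z)-F(z)=-\sigma(U_J)$. Choose $S_l$ by Lemma 2.1(a), with $\rho=\mu$ and $w=w_l$. Let $B_l$ be the union of the sets $V^-\in\mathcal N_{w_l}$, $V\in S_l$. If $K(w_l)=0$, both $S_l$ and $B_l$ are empty. In every case,

$$B_l\subseteq U_{S_l},\qquad\mu(U_{S_l}\setminus B_l)\le\min\{w_l,b(w_l)\},\qquad\mu(U_J\setminus B_l)\le2b(w_l).\tag{7}$$

In particular, $\mu(B_l\triangle B_{l+1})\le6b(w_l)$. As $z$ varies, the pair $(B_l,B_{l+1})$ takes at most $e^{h_l}$ values, where

$$h_l:=2K(w_l)\lambda(w_l)\le2nr_l^2b(w_l).$$

If $K(w_l)\ge1$, then (6) gives

$$\mathbb E\sup_z|\sigma(B_l)-\sigma(B_{l+1})|\le Cr_lb(w_l).$$

Otherwise this difference vanishes. Since $B_l=\emptyset$ for large $l$, summation yields $\mathbb E\sup_z|\sigma(B_0)|\le CR$. By (7),

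$$-\sigma(U_J)\le|\sigma(B_0)|+2b(w_0),$$

and $b(w_0)\le R$. This proves (5).

*Step 2: The opposite deviation.* Let $p=0$. For a Borel set $B$, define

$$W(B):=\bigcup\{V\setminus B:\ V\text{ a row},\ \mu(V\setminus B)\le2w_0\}.$$

This set is the limit of an increasing sequence of finite subunions. Lemma 2.1(b), with $\rho=\mu(\,\cdot\setminus B)$, shows that $\mu(W(B))\le2b(w_0)$.

By Lemma 2.1(a) and (7), each $V\in J$ satisfies $\mu(V\setminus B_0)\le2w_0$. Hence $U_J\setminus B_0\subseteq W(B_0)$, and

$$\sigma(U_J)\le|\sigma(B_0)|+\mu_n(W(B_0)).$$

The set $W(B_0)$ depends on $z$ only through $B_0$, so it takes at most $e^{h_0}$ values. By (6), $\mathbb E\sup_z\mu_n(W(B_0))\le Cb(w_0)$. If $h_0=0$, there is only one such set and this estimate is immediate. □

**Proof of Theorem 2.1.** *Upper bounds.* Let $a$ be the supremum of $\mu(V)$ over the rows with $\mu(V)\le1-p$. If $a=0$, then $p>0$ and $O_n(p)=0$. So let $a>0$. Single rows show that $\Pi_n(p)\ge\omega_n(a)$, and $K(u)=0$ for $u>a$.

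For $u\le a$, group these rows by their coordinate and by the value of $\lfloor s\mu(V)/u\rfloor$. Each group is nested. Its intersection is a Borel set that differs from each member by mass at most $u/s$. Together with $\emptyset$, there are at most $3s^2a/u$ such sets. Thus Proposition 2.1 applies with

$$\lambda(u)=\log\big(3s^2\max\{1,a/u\}\big).\tag{8}$$

The integrand in (5) is at most $\sqrt{\lambda(u)}\,K(u)\omega_n(u)/u$. Since $K(u)\omega_n(u)\le\Pi_n(p)$, the interval $[a/s^2,a]$ contributes at most

$$2\log s\,\sqrt{\log(3s^4)}\;\Pi_n(p).$$

On $(0,a/s^2)$, use $K\le s$ and $\omega_n(u)\le\sqrt{u/a}\,\omega_n(a)$. This interval contributes at most

$$\omega_n(a)\int_0^1\sqrt{\log(3s^4/v)/v}\,dv\le C\sqrt{\log(2s)}\;\Pi_n(p).$$

This proves both upper bounds.

*Lower bounds.* Fix $z$ with $F(z)\ge p$. Write $P_i=P_i(z)$ and $\pi_i=\pi_i(z)$, and let $P_0$ be the complement of $P_1\cup\dots\cup P_s$. Put

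$$I:=\{i\ge1:\mu_n(P_i)<\pi_i\},\qquad G:=\sum_{i\ge1}(\pi_i-\mu_n(P_i))_+.$$

Let $z^I$ keep only the inequalities with index in $I$, so that $F(z^I)\ge p$. Its violation set consists of the $P_i$, $i\in I$, and a set $Q_I\subseteq P_0\setminus\{\xi\le z\}$.

Condition on which of $P_0,\dots,P_s$ contains each observation. This fixes $I$, and the observations in $P_0$ then have law $\mu(\,\cdot\mid P_0)$. The conditional expectation of $F_n(z^I)-F(z^I)$ is therefore

$$G-\kappa\,\sigma(P_0),\qquad\kappa:=\mu(Q_I)/\mu(P_0)\in[0,1-F(z)],$$

with $\kappa:=0$ if $\mu(P_0)=0$. We have $\sigma(P_0)\le G$ and $\mathbb E|\sigma(P_0)|\le\frac12n^{-1/2}$. Hence

$$\mathbb E\,O_n(p)\ge\max\big\{F(z)\,\mathbb EG,\ \mathbb EG-\tfrac12n^{-1/2}\big\}.\tag{9}$$

A centered binomial variable $Z$ with variance $v$ has $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge v/\sqrt{1+3v}\ge\tfrac12\min\{v,\sqrt v\}.$$

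Thus $\mathbb E(\pi_i-\mu_n(P_i))_+\ge\omega_n(\pi_i)/8$ whenever $\pi_i\le1/2$.

If $p\ge1/2$, this applies to every $i$, and (9) yields (3). In general, at most one $\pi_i$ exceeds $1/2$, and it has $\omega_n(\pi_i)\le n^{-1/2}$. Now (9) yields (4). □

**Remark 2.1.** The exponent $3/2$ in (3) cannot be lowered below $1$. Let $s=2^q$ with $q\ge4$, and let $\Theta$ be uniform on $\{1,\dots,q\}$. Given $\Theta$, let the $\xi_i$ be independent Bernoulli variables with mean $2^{-\Theta}$. Then

$$\Pi_1(1/2)\le\max_k\frac1q\sum_{\theta=1}^qk2^{-\theta}(1-2^{-\theta})^{k-1}\le\frac Cq.$$

The mass of a union of $k$ rows $\{\xi_i>0\}$ increases with $k$ in steps of at most $1/q$, and it exceeds $1/4$ at $k=s/2$. It therefore lies in $[1/4,1/2]$ for some $k\le s/2$. With probability at least $1/2$, a single observation has at least $s/2$ zero components. Hence $\mathbb E\,O_1(1/2)\ge1/8$. We have not determined the best exponent in $[1,3/2]$.

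**Remark 2.2.** Lemma 2.1, Proposition 2.1, and the lower bounds use only that violation sets are unions of rows. They remain valid with any countable family of Borel sets as rows, if $K_p$, $\Pi_n$, and $O_n$ are defined through its finite subfamilies. In this form they apply to the $\mathcal B$-discrepancy of Ref. 1, with $\mathcal B$ the class of complements of finite unions of rows.

Changing one observation changes $d_K(\mu,\mu_n)$ by at most $1/n$. The bounded differences inequality (Ref. 16) therefore gives

$$\mathbb P\big(d_K(\mu,\mu_n)>\mathbb E\,d_K(\mu,\mu_n)+\epsilon\big)\le e^{-2n\epsilon^2}.\tag{10}$$

**Corollary 2.1.** (a) Assume (2), let $\beta\in(0,1)$, and put

$$\epsilon_n:=C\log^{3/2}(2s)\,\Pi_n(0)+\sqrt{\log(1/\beta)/(2n)}.$$

If $\epsilon_n<\delta_0$, then $|\varphi(\mu_n)-\varphi(\mu)|\le L\epsilon_n$ with probability at least $1-\beta$.

(b) Let $F$ be continuous and $1/2\le p<p_0$. The probability that the sampled program has a feasible point of true reliability below $p$ is at most

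$$C\log^{3/2}(2s)\,\Pi_n(p)/(p_0-p).$$

**Proof.** Part (a) follows from (4) and (10). For (b), suppose that $F_n(z)\ge p_0$ and $F(z)<p$. Raise all components of $z$ until $F(z)=p$. This shows that $O_n(p)\ge p_0-p$. Now apply (3) and Markov's inequality. □

The next theorem shows that the error is not a defect of the empirical measure. Let $\mathcal U$ be the set of probability measures $\nu$ with $\frac34\mu\le\nu\le\frac54\mu$. By (4), the empirical distribution function has risk at most $C\log^{3/2}(2s)\Pi_n(0)$ throughout $\mathcal U$, where $\Pi_n$ still refers to $\mu$.

**Theorem 2.2.** For every $\mu$ and every estimator $\hat F$ based on $n$ independent observations,

$$\sup_{\nu\in\mathcal U}\mathbb E_\nu\|\hat F-F_\nu\|_\infty\ge\tfrac1{40}\big(\Pi_n(0)-n^{-1/2}\big).$$

**Proof.** We use Assouad's method (Ref. 17). Fix $z$ and number the pivotal sets so that $\pi_1\ge\pi_2\ge\cdots$. For each $j$ with $\pi_{2j}>0$, put $\delta_j:=\omega_n(\pi_{2j})/4$. Given signs $\theta_j$, let $\nu_\theta$ have $\mu$-density

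$$1+\theta_j\delta_j/\pi_{2j-1}\ \text{ on }P_{2j-1},\qquad1-\theta_j\delta_j/\pi_{2j}\ \text{ on }P_{2j},$$

and density $1$ elsewhere. Then $\nu_\theta\in\mathcal U$. Keeping exactly the inequalities with $\nu_\theta(P_i)>\nu_{\theta'}(P_i)$ shows that

$$d_K(\nu_\theta,\nu_{\theta'})\ge2\sum_{j:\,\theta_j\ne\theta'_j}\delta_j.$$

Let $\hat\theta$ minimize $\|\hat F-F_{\nu_\theta}\|_\infty$ over $\theta$. Then

$$\|\hat F-F_{\nu_\theta}\|_\infty\ge\sum_j\delta_j\mathbf 1\{\hat\theta_j\ne\theta_j\}.$$

If $\theta$ and $\theta'$ differ only at $j$, the $\chi^2$-divergence of the two laws is at most $\frac{32}3\delta_j^2/\pi_{2j}\le2/(3n)$. Their $n$-fold products thus have relative entropy at most $2/3$. By Pinsker's inequality, their total variation distance is less than $3/5$. For uniformly random $\theta$, it follows that $\mathbb P(\hat\theta_j\ne\theta_j)\ge1/5$. The average risk is therefore at least

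$$\frac15\sum_j\delta_j\ge\frac1{40}\sum_{i\ge2}\omega_n(\pi_i).$$

Use $\omega_n(\pi_1)\le n^{-1/2}$ and take the supremum over $z$. □

In reservoir and inventory models, the right-hand sides are cumulative inflows or demands. Their pivotal probabilities can be bounded without any knowledge of the law of the increments.

**Theorem 2.3.** Let $\xi_t=\zeta_1+\dots+\zeta_t$, $t=1,\dots,s$, where the $\zeta_t$ are i.i.d. real random variables with an arbitrary law. Then $K_0(u)\le C\log(2s)\,u^{-2/3}$, and

$$\mathbb E\,d_K(\mu,\mu_n)\le C\log(2s)\Big(\frac{\log(2sn)}n\Big)^{1/3}.$$

**Proof.** The second assertion follows from the first by Proposition 2.1 and (8). Indeed, with $\lambda_0:=\log(3s^2n)$, the integral in (5) is at most

$$C\log(2s)\int_0^1u^{-2/3}\min\{1,\sqrt{\lambda_0/(nu)}\}\,du\le C\log(2s)\,(\lambda_0/n)^{1/3}.$$

For the first assertion, split the times into dyadic ranges and delete the inequalities outside one range. It suffices to consider $k\ge16$ inequalities $\xi_{t_i}\le z_i$, with $T\le t_1<\dots<t_k<2T$ and all pivotal probabilities at least $u$, and to show that $u\le Ck^{-3/2}$.

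Put $Z_i:=\xi_{t_i}-z_i$, $M:=\max_iZ_i$, $\ell:=\lfloor4T/k\rfloor$, and $m:=\lfloor k/4\rfloor$. Among the first $T$ steps, choose disjoint blocks $1,\dots,m$ of $\ell$ consecutive steps. Let block $0$ consist of the $\ell$ steps after time $2T$, extending the walk if necessary. Let $a_h$ be a median of $\xi_h$, let $\Delta_{j,h}$ be the sum of the first $h$ steps of block $j$, and put

$$D_j:=\max_{1\le h\le\ell}|\Delta_{j,h}-a_h|.$$

*Step 1.* We claim that

$$\mathbb P(0<M\le D_j)\le Cm^{-1/2},\qquad j=0,\dots,m.\tag{11}$$

Let $g(x):=\mathbb P(D_j\ge x)$, and let $\xi'_\ell$ be an independent copy of $\xi_\ell$. The symmetrization and Lévy inequalities (Ref. 18) give $g(x)\le4\,\mathbb P(|\xi_\ell-\xi'_\ell|\ge x)$.

Write $M=\Sigma+M'$, where $\Sigma$ is the sum of the steps in $m-1$ of the blocks $1,\dots,m$, none of them block $j$. Then $\Sigma$ is independent of $(M',D_j)$. Esseen's form of the Kolmogorov–Rogozin inequality (Ref. 19) states that, for $x>0$,

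$$\sup_y\mathbb P(y\le\Sigma\le y+x)\le C\big[(m-1)\,\mathbb P(|\xi_\ell-\xi'_\ell|\ge x)\big]^{-1/2}.$$

The left-hand side of (11) is thus at most $Cm^{-1/2}\,\mathbb E[g(D_j)^{-1/2}]$. This expectation is at most $2$, because $\mathbb P(g(D_j)\le y)\le y$.

*Step 2.* At least $k/2$ indices $i$ satisfy $h:=t_{i+1}-t_i\le\ell$. Fix such an index, and let $\Delta$ be the sum of the $h$ steps between $t_i$ and $t_{i+1}$. Then

$$Z_{i+1}-Z_i=\Delta-(z_{i+1}-z_i).$$

Exchanging these steps with the first $h$ steps of any block preserves the law of the walk.

Suppose first that $z_{i+1}-z_i\le a_h$. Consider the event that only inequality $i$ is violated and $\Delta_{0,h}\le a_h$. It has probability at least $u/2$, and on it $0<Z_i\le a_h-\Delta$. Perform the exchange with block $0$. The values $Z_1,\dots,Z_i$ are unchanged. The later values, which were nonpositive, become at most $a_h-\Delta$. The new $D_0$ is at least $a_h-\Delta$. Hence

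$$\mathbb P(0<M\le D_0,\ i\text{ is the first violated index})\ge u/2.\tag{12}$$

Suppose now that $z_{i+1}-z_i>a_h$. For $j\ge1$, consider the event that only inequality $i+1$ is violated and $\Delta_{j,h}\ge a_h$. On it, $0<Z_{i+1}\le\Delta-a_h$. Perform the exchange with block $j$. The values $Z_{i+1},\dots,Z_k$ are unchanged, and the earlier values become at most $\Delta-a_h$. The new $D_j$ is at least $\Delta-a_h$.

By Hoeffding's inequality, at least $m/4$ of the blocks $1,\dots,m$ satisfy $\Delta_{j,h}\ge a_h$, except with probability at most $e^{-m/8}$. Hence

$$\frac1m\sum_{j=1}^m\mathbb P(0<M\le D_j,\ i+1\text{ is the last violated index})\ge\frac{u-e^{-m/8}}4.\tag{13}$$

For fixed $j$, the events in (12) or (13) are disjoint as $i$ varies. Summing over $i$ and using (11), we obtain $k(u-e^{-m/8})\le Cm^{-1/2}$. Thus $u\le Ck^{-3/2}$. □

The exponent $1/3$ cannot be improved; see Remark 3.1.

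## 3. Application to Power Dispatch

We divide one day into $N$ periods, so that $s=N$. The vector $x$ collects thermal outputs, pumped-storage operation, and contracted energy, and $(Ax)_i$ is the net supply in period $i$. In Ref. 1, $X_0$ is a polyhedron and $f$ is a convex quadratic function. We require only that $X_0$ be convex and that $f\ge0$ be convex.

The demand is $\xi_i=m_i+Y_{i/N}$. Here $m$ is an arbitrary load profile, and $Y$ is a continuous centered Gaussian process on $[0,1]$. We say that $Y$ has *roughness* $H\in(0,1)$ if the following conditions hold.

**(G1)** $\mathbb E(Y_t-Y_{t'})^2\le C_0|t-t'|^{2H}$ for all $t,t'$.

**(G2)** For each interval $I\subseteq[0,1]$ of length $r>0$, the Cameron–Martin space of $Y$ contains a function $g_I:[0,1]\to[0,1]$ of norm at most $C_0r^{-H}$ that equals $1$ on $I$ and vanishes at distance at least $r$ from $I$.

These conditions hold for stationary processes whose spectral density is comparable to $(1+|\theta|)^{-1-2H}$. For (G2), take a rescaled smooth bump; its squared norm is at most a constant times its squared Sobolev norm of order $H+1/2$. The Ornstein–Uhlenbeck process has $H=1/2$, as does $Y_t=W_{1+t}$ for a Brownian motion $W$.

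For the program, we assume the following, with positive constants $c_0,C_0$ independent of $N$.

**(D1)** Some $\bar x\in X_0$ satisfies $F(A\bar x)\ge p_0+c_0$ and $f(\bar x)\le C_0$.

**(D2)** Some $\underline x\in X_0$ satisfies $F(A\underline x)\ge c_0$ and $f(\underline x)\le\varphi(\mu)-c_0$.

**(D3)** There is an optimal $x^*$ such that, for each $e\in[0,c_0]^N$, some $x\in X_0$ satisfies

$$Ax\ge Ax^*+e,\qquad f(x)\le f(x^*)+C_0N^{-1}\sum_ie_i.$$

Condition (D1) is a Slater condition, and (D2) says that the chance constraint is binding. Condition (D3) holds in the model of Ref. 1 if marginal costs are bounded and an optimal schedule leaves thermal capacity $c_0$ unused in every period. In this section, constants may depend on $p_0$, $c_0$, $C_0$, $H$, and the law of $Y$, but not on $n$ or $N$.

**Theorem 3.1.** Assume (G1), (G2), and (D1)–(D3). There is $n_0$ such that, for $n\ge n_0$ and $N\ge n^{1/(1+H)}$, the following holds with probability at least $1-1/n$:

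$$c\,\frac{n^{-H/(1+H)}}{\sqrt{\log n}}\le\varphi(\mu)-\varphi(\mu_n)\le C\,n^{-H/(1+H)}\log n.\tag{14}$$

On the same event, $p_0-F(Ax_n)$ satisfies the same two bounds for every optimal solution $x_n$ of the sampled program. The upper bounds on $|\varphi(\mu)-\varphi(\mu_n)|$ and $p_0-F(Ax_n)$ hold for every $N$, and without (D2) and (D3).

In the two lemmas below, we may take $m=0$. By (G2), the constant function $1$ belongs to the Cameron–Martin space. Hence $Y=Y^\circ+\gamma$, where $\gamma$ is a nondegenerate normal variable independent of the process $Y^\circ$. An independent level of this kind is also used in Ref. 12.

Let $M$ be the maximum of finitely many variables $Y_t-z_t$, and let $\Delta\ge0$ be a function of $Y^\circ$. Conditioning on $Y^\circ$ gives

$$\mathbb P(0<M\le\Delta)\le C\,\mathbb E\Delta.\tag{15}$$

The oscillation $\operatorname{osc}(r):=\sup_{|t-t'|\le r}|Y_t-Y_{t'}|$ is a function of $Y^\circ$. By (G1) and Dudley's entropy bound (Ref. 20),

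$$\mathbb E\operatorname{osc}(r)\le Cr^H\sqrt{1+\log(1/r)},\qquad0<r\le1.\tag{16}$$

**Lemma 3.1.** Under (G1) and (G2), $\mathbb E\,d_K(\mu,\mu_n)\le Cn^{-H/(1+H)}\log(2n)$ for all $n$ and $N$.

**Proof.** Consider $k\ge8$ inequalities with pivotal probabilities at least $u$, and let $M$ be their maximal excess. At least $k/2$ consecutive pairs are at most $4/k$ apart in time. In each such pair, select an inequality with the larger threshold. At least $k/4$ distinct inequalities are selected.

If a selected inequality is the only one violated, comparison with its partner gives $0<M\le\operatorname{osc}(4/k)$. By (15) and (16), $ku\le Ck^{-H}\sqrt{\log k}$. Since $k\le1/u$, we conclude that

$$K_0(u)\le Cu^{-1/(1+H)}\sqrt{1+\log(1/u)},\qquad0<u\le1.$$

Next, partition $[0,1]$ into $j$ equal intervals. Consider a row $V=\{Y_t>a\}$, with $t$ in the interval $I$. If $a>j$, put $V^-:=\emptyset$. Otherwise, round $\max\{a,-j\}$ up to a multiple $a'$ of $1/j$, and put

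$$V^-:=\{Y_{t'}>a'\text{ for all grid times }t'\in I\}.$$

By (15) and (16),

$$\mu(V\setminus V^-)\le\mathbb P(|Y_t|\ge j)+C\big(1/j+\mathbb E\operatorname{osc}(1/j)\big)\le Cj^{-H/2}.$$

For $j$ of order $u^{-4/H}$, this is at most $u^2\le u/K_0(u)$. There are at most $Cj^3$ sets $V^-$. Thus Proposition 2.1 applies with $\lambda(u)=C(1+\log_+(1/u))$. Split the integral in (5) at $1/n$ and use $1/(1+H)>1/2$. □

The second lemma shows that many demand curves exceed a given supply only slightly and briefly. It requires no regularity of the supply, which matters because the optimal supply is unknown.

**Lemma 3.2.** Assume (G1) and (G2), and fix $\beta>0$. For an integer $k\ge1$, put $\delta:=c_1k^{-H}/\sqrt{\log(2k)}$, where $c_1$ is a sufficiently small constant. Let $z\in\mathbb R^N$ satisfy $\beta\le F(z)\le1-\beta$. Let $\mathcal E$ be the set of $\xi$ with $0<\max_i(\xi_i-z_i)\le\delta$ whose violated periods all lie in one time interval of length $4/k$. Then

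$$c\delta\le\mu(\mathcal E)\le C\delta,$$

where $c$ may also depend on $\beta$.

**Proof.** The upper bound is (15). For the lower bound, we adapt Ta-Shma's proof of the isolation lemma (Ref. 21).

Let $M:=\max_i(Y_{i/N}-z_i)$, and let $\tau$ be the first grid time at which it is attained. Let $\Gamma$ be the set of paths with $Y_{i/N}-z_i\le M-\delta$ whenever $|i/N-\tau|\ge2/k$. Partition $[0,1]$ into equal intervals $I_1,\dots,I_k$. Write $g_j:=g_{I_j}$ and $Q_j:=\{\tau\in I_j\}$.

Adding $\delta g_j$ to a path in $Q_j$ preserves $\tau$ and raises $M$ by $\delta$. It does not change the path at distance at least $2/k$ from $\tau$. The sets $Q_j+\delta g_j$ are therefore disjoint subsets of $\Gamma$.

Let $\hat g_j$ be the centered normal variable, of variance $\|g_j\|^2\le C_0^2k^{2H}$, associated with $g_j$. The Cameron–Martin formula (Ref. 20) gives

$$\begin{aligned}
\mathbb P(\Gamma)&\ge\sum_j\mathbb E\Big[\mathbf 1_{Q_j}\exp\big(-\delta\hat g_j-\tfrac12\delta^2\|g_j\|^2\big)\Big]\\
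&\ge1-\delta\,\mathbb E\max_j\hat g_j-C\delta^2k^{2H}\ge\tfrac34.
\end{aligned}$$

The last step uses $\mathbb E\max_j\hat g_j\le Ck^H\sqrt{\log(2k)}$ and the choice of $c_1$.

The inequalities

$$\mathbb P(\sup Y\le\min_iz_i)\le F(z)\le\mathbb P(\inf Y\le\min_iz_i)$$

show that $|\min_iz_i|$ is bounded in terms of $\beta$. Both $\Gamma$ and $M^\circ:=M-\gamma$ are determined by $Y^\circ$, and $|M^\circ|\le|\min_iz_i|+\|Y^\circ\|_\infty$. Hence $\mathbb P(\Gamma,\ |M^\circ|\le C)\ge1/2$ for a suitable $C$. The density of $\gamma$ is bounded below on bounded sets, so

$$\mathbb P(\Gamma,\ 0<M\le\delta)\ge c\delta.$$

On this event, $\xi\in\mathcal E$. □

**Proof of Theorem 3.1.** Let $v(p)$ be the optimal value of (1) at level $p$. Since $F$ is log-concave (Ref. 22), $v$ is a convex nondecreasing function of $\log p$. By (D1), $0\le v(p)\le C_0$ for $p\le p_0+c_0$. Thus $v$ is Lipschitz on $[p_0/2,\,p_0+c_0/2]$, with a constant independent of $N$.

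With $\eta:=d_K(\mu,\mu_n)$, we have

$$v(p_0-\eta)\le\varphi(\mu_n)\le v(p_0+\eta),\qquad F(Ax_n)\ge p_0-\eta.$$

Lemma 3.1 and (10) give the upper bounds with probability at least $1-1/(2n)$.

For the lower bounds, we move to a slightly cheaper schedule and then cover the observed near misses individually. Let $k:=\lceil n^{1/(1+H)}\rceil\le N$, take $\delta$ from Lemma 3.2, and put

$$\epsilon:=c_2\delta,\qquad z:=(1-\epsilon)Ax^*+\epsilon A\underline x.$$

Log-concavity and (D2) give $F(z)\ge p_0-\epsilon\log(1/c_0)$. If $F(z)>(1+p_0)/2$, put $\mathcal E:=\emptyset$. Otherwise, take $\mathcal E$ from Lemma 3.2 with $\beta=\min\{p_0,1-p_0\}/2$. For small $c_2$ and large $n$, both cases give

$$\mu(\{\xi\le z\}\cup\mathcal E)\ge p_0+c\delta,\qquad\mu(\mathcal E)\le C\delta.$$

Since $H<1$, the quantity $n\delta^2$ grows at least like a positive power of $n$. By Hoeffding's inequality, with probability at least $1-1/(2n)$,

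$$\mu_n(\{\xi\le z\}\cup\mathcal E)\ge p_0,\qquad\mu_n(\mathcal E)\le2C\delta.\tag{17}$$

Let $e$ be the componentwise maximum of $(\xi-z)_+$ over the observations in $\mathcal E$, with $e=0$ if there are none. Each of these observations exceeds $z$ by at most $\delta$, in at most $5N/k$ periods. Therefore $0\le e_i\le\delta$ and, because $n\le k^{1+H}$,

$$\frac1N\sum_ie_i\le n\mu_n(\mathcal E)\,\frac{5\delta}k\le\frac{C\delta}{\sqrt{\log(2k)}}.$$

Apply (D3) to $e/(1-\epsilon)$ to obtain $x\in X_0$, and put $x':=(1-\epsilon)x+\epsilon\underline x$. Then $Ax'\ge z+e$. By (17), $x'$ is feasible for the sampled program. For large $n$,

$$\varphi(\mu_n)\le f(x')\le\varphi(\mu)-c_0c_2\delta+\frac{C\delta}{\sqrt{\log(2k)}}\le\varphi(\mu)-c\delta.$$

This is the lower bound in (14). Finally, $v(F(Ax_n))\le f(x_n)\le v(p_0)-c\delta$. Monotonicity and the Lipschitz property of $v$ give $F(Ax_n)\le p_0-c\delta$. □

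**Remark 3.1.** A simple instance is $A=I$, $m=0$, $X_0=[-R,\infty)^N$, and $f(x)=N^{-1}\sum_i(x_i+R)$, with $R$ a large constant. Condition (D1) holds with $\bar x_i=R$, and (D3) is immediate. For (D2), lower every component of $x^*$ by a small constant. By (15), this changes the reliability only slightly. The result stays in $X_0$, because $x_i^*$ is at least the $p_0$-quantile of $\xi_i$.

Take $Y_t=W_{1+t}$ in this instance and use $d_K(\mu,\mu_n)\ge p_0-F(Ax_n)$. By scaling, a walk with $s\ge2\lceil n^{2/3}\rceil$ standard normal steps satisfies

$$\mathbb E\,d_K(\mu,\mu_n)\ge c\,n^{-1/3}/\sqrt{\log n}$$

for large $n$. Thus the exponent in Theorem 2.3 is optimal.

For Ornstein–Uhlenbeck demand under (D1)–(D3), Theorem 3.1 has the following meaning. Up to logarithms, $\epsilon^{-3}$ independent daily curves give the optimal costs within $\epsilon$, however fine the time grid. On fine grids, the sampled program needs that many. Its error is systematic: it reports costs that are too low and returns schedules that miss the required reliability.
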